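\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{hyperref,amsthm,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{lemma}{Lemma}
\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}

\allowdisplaybreaks
\begin{document}

\title{Univariate interpolation by Gaussian RBFs on unbounded sets of nodes: the linear growth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study interpolation by Gaussian radial basis functions of a fixed width when the nodes are arbitrary points of the whole real line.
For every function that is not $O(|x|)$ at infinity, for example $x^2$, we construct a dense sequence of nodes for which the interpolants diverge at every real point other than the nodes.
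We then show that this is sharp: if an entire function of exponential type is $O(|x|)$ on the real line, its interpolants obey a bound independent of the nodes, and converge to it locally uniformly for every sequence of nodes with a finite limit point.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about the effect of distant nodes on univariate interpolation by Gaussian radial basis functions (RBF). Given distinct real nodes $x_1,x_2,\ldots$, let $I_nf$ be the linear combination of the functions $e^{-(x-x_k)^2/2}$, $k\le n$, that agrees with $f$ at $x_1,\ldots,x_n$.

Yarotsky \cite{Y} proved that if the nodes lie in a segment and $f$ is analytic in a large enough complex neighborhood of it, then $I_nf\to f$ exponentially fast on the segment, however the nodes are placed. In particular, every entire function is recovered from every bounded sequence of nodes. Boundedness is the only restriction on the nodes in this theorem, and the constant in its error estimate grows rapidly with the length of the segment. Our aim is to find how far this restriction can be lifted.

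The results on unbounded sets of nodes that we know are of two kinds. The first kind restricts the function to the native space of the Gaussian. The error is then controlled by the power function, which can only decrease when a node is added; for estimates in this setting see \cite{MN,Yei,KS,KO}. But functions in the native space vanish at infinity, so even the constants are not covered. The second kind restricts the nodes. Riemenschneider and Sivakumar \cite{RS} treat data of power growth on the integer lattice, and Schlumprecht and Sivakumar \cite{SS} treat band-limited functions on Riesz-basis sequences, which are uniformly separated. Karvonen and Oates \cite{KO} recently singled out \cite{Y} as one of the few convergence results not based on the fill distance. For arbitrary real nodes, we have not found in the literature even an answer to whether the interpolants of $f\equiv1$ are uniformly bounded.

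We show that the dividing line is linear growth. If $f$ is any function that is not $O(|x|)$, there is a dense sequence of nodes for which $I_nf(x)$ is unbounded at every real $x$ that is not a node. If $f$ is entire of exponential type and $f(x)=O(|x|)$ on $\R$, then the error on $[a,b]$ is at most
\[
c(f,a,b)\Big(\frac{3(b-a)^2}{N}\Big)^{N/2},
\]
where $N\ge1$ is the number of nodes in $[a,b]$; the remaining nodes may be arbitrary in number and position. Thus $1$, $x$ and $x\sin x$ are recovered from every sequence of nodes with a finite limit point, while $x^2$ and $e^x$ are not. We also show that Gaussian interpolation is bounded in the uniform norm on bounded functions of a given exponential type, with a bound independent of the nodes. This is similar in spirit to Shadrin's knot-independent bound for the orthogonal spline projector \cite{Sh}.

Both directions are governed by the kernel $K_X(x,t)$, the error at $x$ of interpolating a Gaussian centered at $t$ on the set of nodes $X$. In Section \ref{sec:kernel} we record its sign properties, using the Harish-Chandra-Itzykson-Zuber (HCIZ) formula as in \cite{Y}.

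In Section \ref{sec:div} we prove the divergence theorem. The construction uses tight clusters of nodes. For a single cluster, $K_X$ reduces to a remainder of the exponential series, which can be as large as a constant times $1/|x-t|$. In random matrix theory this is the known slow decay of correlations along the boundary of the Ginibre ensemble; see Ameur and Cronvall \cite{AC}, who build on work of Szeg\H{o} and of Forrester and Jancovici.

Because of such clusters, no pointwise bound in terms of $|x-t|$ can show even that $\int|K_X(x,t)|\,dt$ is bounded uniformly in $X$. Our main estimate is that, nevertheless, the first moment $\int|x-t|\,|K_X(x,t)|\,dt$ is uniformly bounded. In Section \ref{sec:corr} we estimate the normalized kernel through a planar obstacle problem with sources at the nodes. We use the theory of this problem from \cite{Sa,GS}, and the device of applying H\"ormander's $\bar\partial$-estimate with the solution of an obstacle problem as a weight, familiar from work on polynomial Bergman kernels \cite{AHM}. The moment bound is derived in Section \ref{sec:moment}.

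Finally, in Section \ref{sec:conv} we deduce the convergence theorem and the resulting criterion for functions of exponential type.

\section{The error kernel}\label{sec:kernel}

Let $G(x)=e^{-x^2/2}$, and let $X\subset\R$ be a finite set of nodes. We use the following notation:
\begin{itemize}
\item $I_Xf$ is the linear combination of the functions $G(\cdot-p)$, $p\in X$, that agrees with $f$ on $X$, and $I_\emptyset f=0$. For a sequence of nodes, $I_n=I_{\{x_1,\ldots,x_n\}}$.
\item $\omega_X(x)=\prod_{p\in X}(x-p)$.
\item $K_X(x,t)=G(x-t)-I_X[G(\cdot-t)](x)$ is the \emph{error kernel}. It is the covariance of the Gaussian process with covariance $G(x-t)$ after conditioning on its values on $X$.
\item $\sigma_X(x)=K_X(x,x)^{1/2}\le 1$ is the power function, and for $x,t\notin X$
\[
r_X(x,t)=\frac{|K_X(x,t)|}{\sigma_X(x)\sigma_X(t)}\le1
\]
is the absolute value of the conditional correlation.
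\item $C$ denotes a positive absolute constant that may change from one occurrence to the next.
\end{itemize}
We omit the subscript $X$ when the set is clear.

The native space $\mathcal H$ is the Hilbert space with reproducing kernel $G(x-t)$. It consists of the functions $e^{-x^2/2}F(x)$ with $F$ in the Fock space, that is, $F$ entire and
\[
\|F\|^2=\frac1\pi\int_\C|F(z)|^2e^{-|z|^2}dA(z)<\infty .
\]
Such functions satisfy $|F(z)|\le\|F\|e^{|z|^2/2}$. The kernel $K_X$ reproduces the subspace of $\mathcal H$ that vanishes on $X$, so
\begin{equation}\label{eq:extremal}
\sigma_X(x)=\max\big\{e^{-x^2/2}|F(x)|:\ \|F\|\le1,\ F|_X=0\big\}.
\end{equation}
If $y\notin X$, then $I_{X\cup\{y\}}f-I_Xf$ is a multiple of $K_X(\cdot,y)$ for any $f$. In particular,
\begin{equation}\label{eq:update}
K_{X\cup\{y\}}(x,t)=K_X(x,t)-\frac{K_X(x,y)K_X(y,t)}{K_X(y,y)}.
\end{equation}

The next lemma expresses the classical total positivity of the Gaussian \cite{Ka}.

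\begin{lemma}\label{lm:tp}\leavevmode
\begin{itemize}
\item[(a)] The ratio $K_X(x,t)/(\omega_X(x)\omega_X(t))$ extends to a positive continuous function on $\R^2$. Consequently, so does $r_X$.
\item[(b)] If $x\le t$ and $y\notin[x,t]$, then $|K_{X\cup\{y\}}(x,t)|\le|K_X(x,t)|$.
\item[(c)] If $x\le y\le t$, then $r_X(x,t)\le r_X(x,y)\,r_X(y,t)$. In particular, $r_X(x,t)$ does not decrease when $[x,t]$ is replaced by a subsegment.
\end{itemize}
\end{lemma}
\begin{proof}
We can write $K_X(x,t)$ as $\det(G(p-q))$, with $p$ running over $(x,X)$ and $q$ over $(t,X)$, divided by $\det(G(p-q))_{p,q\in X}$. Also, $G(p-q)=e^{-p^2/2}e^{pq}e^{-q^2/2}$. The HCIZ formula \cite{HC,IZ} states that
\[
\det(e^{p_kq_l})_{k,l=1}^m=\frac{\prod_{k<l}(p_l-p_k)(q_l-q_k)}{\prod_{k=0}^{m-1}k!}\int e^{\operatorname{tr}(PUQU^{-1})}dU,
\]
where $P=\operatorname{diag}(p_k)$, $Q=\operatorname{diag}(q_k)$, and $dU$ is the normalized Haar measure on the unitary group. The integral is positive and continuous in $P,Q$, which gives (a).

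For distinct $x,y,t\notin X$, multiply \eqref{eq:update} by the sign of $\omega_X(x)\omega_X(t)$. By (a), we get
\[
\operatorname{sgn}\big((x-y)(t-y)\big)\,|K_{X\cup\{y\}}(x,t)|=|K_X(x,t)|-\frac{|K_X(x,y)|\,|K_X(y,t)|}{K_X(y,y)}.
\]
This gives (b) when the sign on the left is positive and (c) when it is negative. The remaining cases are trivial or follow by continuity.
\end{proof}

\section{Divergence for functions of superlinear growth}\label{sec:div}

In this section no regularity of the interpolated function is assumed.

\begin{theor}\label{thm:div}
Let $f:\R\to\C$ satisfy $\limsup_{|x|\to\infty}|f(x)|/|x|=\infty$. Then there is a sequence of distinct nodes, dense in $\R$, such that
\[
\limsup_{n\to\infty}|I_nf(x)|=\infty
\]
for every real $x$ that is not a node.
\end{theor}
\begin{proof}
We first show that, whatever nodes have already been used, further nodes can carry the value $f(y)$ from a distant point $y$ to a given compact set with a loss of only $O(y)$.

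\begin{lemma}\label{lm:cluster}
Let $Y\subset\R$ be finite, let $S\subset\R\setminus Y$ be compact, and let $R\in\R$. There is a constant $A$ with the following property. For every sufficiently large $y$ there are sets
\[
Y\subset X_0\subset X_1\subset\ldots\subset X_{n+1},
\]
each obtained from the preceding one by adding one node greater than $R$, with $X_0$ independent of $y$, such that for all functions $f$ and all $x\in S$
\begin{equation}\label{eq:transfer}
|f(y)-I_{X_0}f(y)|\le Ay\max_{0\le j\le n+1}|I_{X_j}f(x)|.
\end{equation}
\end{lemma}
\begin{proof}
After a translation we may assume that $Y\cup S\subset(-\infty,-1]$ and $R<0$. Put $X_0=Y\cup\{0\}$. For a finite set $Z\subset(0,\infty)$ and $x\in S$, the block form of \eqref{eq:update} is
\[
K_{X_0\cup Z}(x,t)=K_Z(x,t)-\sum_{p\in X_0}\lambda_pK_Z(p,t),
\]
where the $\lambda_p$ solve $\sum_{p\in X_0}\lambda_pK_Z(p,q)=K_Z(x,q)$, $q\in X_0$. If $Z=\emptyset$, then $\lambda_0=K_Y(x,0)/K_Y(0,0)$, which is bounded away from zero on $S$ by Lemma \ref{lm:tp}(a). Under a small perturbation of the linear system, $\lambda_0$ stays bounded away from zero and all the $\lambda_p$ stay bounded. Hence there are $\epsilon,\mu>0$, depending only on $Y$ and $S$, such that the two conditions
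\begin{align}
|K_Z(p,q)-G(p-q)|&\le\epsilon, && p,q\in X_0\cup S,\label{eq:c1}\\
|K_Z(p,t)|&\le\epsilon|K_Z(0,t)|, && p\in Y\cup S,\label{eq:c2}
\end{align}
imply
\begin{equation}\label{eq:c3}
|K_{X_0\cup Z}(x,t)|\ge\mu|K_Z(0,t)|,\qquad x\in S.
\end{equation}

Fix $\beta>0$ with $\max(\beta^{-2},e^{-\beta})<\epsilon$, and for large $y$ put
\[
c=\frac{y-1}2,\qquad n=\lfloor(c-\beta)^2\rfloor .
\]
Take distinct points $z_1,\ldots,z_n$ close to $c$, and set
\[
z_{n+1}=y,\qquad Z_j=\{z_1,\ldots,z_j\},\qquad X_j=X_0\cup Z_j .
\]
We compute the kernels in the limit $z_1,\ldots,z_n\to c$, with $y$ fixed. Let
\[
h_i(x)=\frac{x^ie^{-x^2/2}}{\sqrt{i!}} .
\]
The functions $h_i(\cdot-c)$ form an orthonormal basis of $\mathcal H$. Taking divided differences in $z$, we see that for $j\le n$ the span of $G(\cdot-z)$, $z\in Z_j$, tends to the span of the first $j$ basis functions. Therefore, uniformly in $p,q\in\R$,
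\begin{equation}\label{eq:limit}
K_{Z_j}(p,q)\to\sum_{i\ge j}h_i(p-c)h_i(q-c),\qquad 0\le j\le n .
\end{equation}
By \eqref{eq:update}, $K_{Z_j}(p,z_{j+1})^2/\sigma_{Z_j}(z_{j+1})^2=K_{Z_j}(p,p)-K_{Z_{j+1}}(p,p)$, so
\begin{equation}\label{eq:limj}
\frac{|K_{Z_j}(p,z_{j+1})|}{\sigma_{Z_j}(z_{j+1})}\to h_j(|p-c|),\qquad 0\le j<n .
\end{equation}
For $j=n$ and $p\le0$, the integral form of the remainder of the exponential series gives
\begin{equation}\label{eq:limn}
|K_{Z_n}(p,y)|\to h_n(c-p)\,h_n(c+1)\int_0^1n(1-\tau)^{n-1}e^{-\tau(c-p)(c+1)}d\tau .
\end{equation}

The numbers $h_i(\rho)^2$ are the Poisson probabilities with mean $\rho^2$. For $\rho\ge c$, Chebyshev's inequality gives
\[
\sum_{i<n}h_i(\rho)^2\le\frac{\rho^2}{(\rho^2-n)^2}\le\frac1{(\rho-\sqrt n)^2}\le\beta^{-2}<\epsilon .
\]
By \eqref{eq:limit} and the Cauchy-Schwarz inequality, \eqref{eq:c1} holds for $Z=Z_j$, $0\le j\le n$, once the points are close enough to $c$. Next, for $\rho\ge c$ and $j\le n$,
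\[
(\ln h_j)'(\rho)=j/\rho-\rho\le\sqrt n-c\le-\beta,
\]
so $h_j(c-p)\le e^{-\beta}h_j(c)$ for $p\le-1$. The integral in \eqref{eq:limn} is increasing in $p$. Thus \eqref{eq:limj} and \eqref{eq:limn} show that \eqref{eq:c2} holds as well, with $Z=Z_j$ and $t=z_{j+1}$.

Applying \eqref{eq:c3} to the denominator and Lemma \ref{lm:tp}(b) to the numerator, we obtain
\[
\frac{|K_{X_j}(y,z_{j+1})|}{|K_{X_j}(x,z_{j+1})|}\le\frac{a_j}{\mu},\qquad
a_j=\frac{|K_{Z_j}(y,z_{j+1})|}{|K_{Z_j}(0,z_{j+1})|},
\]
for $x\in S$ and $0\le j\le n$. For $j<n$, the limit of $a_j$ is $h_j(c+1)/h_j(c)\le e^{(j-c^2)/c}$, and these limits sum to at most $c$.

To bound $a_n\le1/|K_{Z_n}(0,y)|$, we use \eqref{eq:limn} with $p=0$. By Jensen's inequality the integral is at least $e^{-c(c+1)/(n+1)}\ge e^{-2}$ for large $y$. We have $(\ln h_n)'(\sqrt n)=0$ and $(\ln h_n)''\ge-2$ on $[\sqrt n,\infty)$, while $c+1-\sqrt n\le\beta+2$. Hence
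\[
h_n(c)h_n(c+1)\ge h_n(\sqrt n)^2e^{-2(\beta+2)^2}\ge\frac{e^{-2(\beta+2)^2}}{e\sqrt n}.
\]
We can therefore fix $z_1,\ldots,z_n$ so that $\sum_{j=0}^na_j=O(y)$, with a constant depending only on $\beta$.

Finally, $\Delta_j=I_{X_{j+1}}f-I_{X_j}f$ is a multiple of $K_{X_j}(\cdot,z_{j+1})$, and $y\in X_{n+1}$. It follows that
\[
|f(y)-I_{X_0}f(y)|\le\sum_{j=0}^n|\Delta_j(y)|\le\frac1\mu\sum_{j=0}^na_j|\Delta_j(x)|,
\]
which proves \eqref{eq:transfer}.
\end{proof}

By reflection, we may assume that $\limsup_{y\to+\infty}|f(y)|/y=\infty$. We build the sequence in stages, starting with $Y_1=\{0\}$ and $\delta_0=1$. Given the set $Y_k$ of nodes chosen so far, let $q_k$ be the first rational number, in a fixed enumeration, that is not in $Y_k$. Put
\[
\delta_k=\tfrac12\min\big(\delta_{k-1},\dist(q_k,Y_k)\big),\qquad
S_k=\{x\in[-k,k]:\dist(x,Y_k)\ge\delta_k\}.
\]
Apply Lemma \ref{lm:cluster} to $Y_k$, $S_k$ and $R=1+\max(Y_k\cup\{q_k\})$. Since $I_{X_0}f$ is bounded on $\R$, we can choose $y$ so that $\max_j|I_{X_j}f(x)|\ge k$ for all $x\in S_k$. Append the new nodes in the order given by the lemma, and then append $q_k$. This defines $Y_{k+1}$.

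The resulting sequence contains all the rationals, and $I_nf(x)$ is unbounded if $x$ lies in infinitely many $S_k$. For any other $x$ there is a $k_0$ such that for all $k\ge k_0$ we can find $p_k\in Y_k$ with $|x-p_k|<\delta_k$. If $j>k\ge k_0$, then $|p_j-p_k|<2\delta_k$, whereas the points of $Y_{k+1}\setminus Y_k$ are at distance at least $2\delta_k$ from $Y_k$. So all the $p_j$ belong to the finite set $Y_{k_0}$, and their limit $x$ is a node.
\end{proof}

\section{Decay of correlations and the obstacle problem}\label{sec:corr}

We turn to upper bounds. They rely on the following facts about partial balayage of point masses; see \cite{Sa,GS}. Among the nonnegative locally integrable functions $v$ on $\C$ that satisfy
\begin{equation}\label{eq:super}
\Delta v\le4-4\pi\sum_{p\in X}\delta_p
\end{equation}
as distributions, there is a smallest one, $u=u_X$. It is continuous with values in $[0,+\infty]$, the set $\Omega_X=\{u_X>0\}$ is bounded and contains $X$, and
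\begin{equation}\label{eq:obstacle}
\Delta u_X=4\cdot\mathbf 1_{\Omega_X}-4\pi\sum_{p\in X}\delta_p .
\end{equation}
It follows that $u_X+\ln|\omega_X|^2$ is of class $C^1$, and that $\nabla u_X=0$ outside $\Omega_X$. The construction commutes with translations and reflections of the plane.

We collect the consequences that we need. Part (b) is the usual moving plane argument.

\begin{lemma}\label{lm:u}\leavevmode
\begin{itemize}
\item[(a)] $\sigma_X(x)^2\le e^{-u_X(x)}$ for all $x\in\R$.
\item[(b)] Suppose that $X$ lies strictly on one side of a line, $z$ lies on the other side, and $z^*$ is its mirror image. Then $u_X(z)\le u_X(z^*)$. In particular, $u_X(x+iy)$ is a nonincreasing function of $|y|$.
\item[(c)] If $X\subset(-\infty,b)$, then $u_X(z)=0$ for $\re z\ge b+\sqrt{u_X(b)}$.
\item[(d)] Suppose that $u_X(z)=0$ for $\re z\ge b$, and let $X'=X\cup\{p_1,p_2\}$, where $p_1,p_2\le b$ are two new real nodes. Then $u_{X'}(z)=0$ for $\re z\ge b+3$, and for real $x\le b$
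\[
u_{X'}(x)\le u_X(x)+8+2\sum_{k=1}^2\ln\frac{2b+2-p_k-x}{|x-p_k|}.
\]
\item[(e)] If $X$ has $N\ge1$ points in $[a,b]$, where $a<b$, then $u_X\ge N\ln\dfrac{N}{e(b-a)^2}$ on $[a,b]$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For any $F\not\equiv0$ admissible in \eqref{eq:extremal}, the function $|z|^2-\ln|F(z)|^2$ is nonnegative and satisfies \eqref{eq:super}. So it is at least $u$.

(b) On the part of $\Omega_X$ lying on the side without nodes, $u(z)-u(z^*)$ is subharmonic by \eqref{eq:obstacle}, and it is nonpositive on the boundary. Apply the maximum principle. For the last statement, use horizontal lines and the symmetry $u(\bar z)=u(z)$.

(c) Let $v(z)=2\big(b+\sqrt{u(b)}-\re z\big)_+^2$. Then $u-v$ is subharmonic in $\Omega_X\cap\{\re z>b\}$, and nonpositive on the boundary by (b).

(d) Put $g_k(z)=2\ln\big|(2b+2-p_k-z)/(z-p_k)\big|$ for $\re z<b+1$, and $g_k(z)=0$ otherwise. Then $g_k\ge0$, and $\Delta g_k+4\pi\delta_{p_k}$ is the measure on the line $z=b+1+iy$ with density
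\[
\frac{4(b+1-p_k)}{(b+1-p_k)^2+y^2}\le4 .
\]
Let $g_0(z)=\min\big(8,\,2(b+3-\re z)_+^2\big)$. Its Laplacian has linear density $-8$ on the same line, equals $4$ in the strip $b+1<\re z<b+3$, and vanishes elsewhere. This strip is disjoint from $\Omega_X$. Hence $u_X+g_0+g_1+g_2$ satisfies \eqref{eq:super} for $X'$, and so is at least $u_{X'}$.

(e) Let $x\in[a,b]\setminus X$. The function $u(z)+\ln|\omega_{X\cap[a,b]}(z)|^2-|z-x|^2$ is superharmonic. Its mean over the circle $|z-x|=\sqrt N$ is at least $N\ln N-N$, and its value at $x$ is at most $u(x)+2N\ln(b-a)$.
\end{proof}

The main result of the section consists of two estimates. The first one has a precise exponent. The second one gives an additional gain between two distant points at which $u_X$ is not too large.

\begin{theor}\label{thm:corr}
There are absolute constants $\nu,C_0>0$ such that the following holds whenever $u_X(z)=0$ for $\re z\ge b$.
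\begin{itemize}
\item[(a)] If $m\le s\le b$, then
\[
r_X(m,s)^2\le5\,\frac{b+5-s}{b+5-m}.
\]
\item[(b)] If $s<t\le b$ and $t-s\ge C_0\big(u_X(s)+u_X(t)+\ln(b-s+3)\big)$, then
\[
r_X\Big(s,\frac{s+t}2\Big)\le(t-s)^{-\nu}.
\]
\end{itemize}
\end{theor}
\begin{proof}
By \eqref{eq:update},
\begin{equation}\label{eq:ratio}
1-r_X(m,s)^2=\sigma_{X\cup\{m\}}(s)^2/\sigma_X(s)^2 .
\end{equation}
So we need to give the extremal function in \eqref{eq:extremal} an extra zero at a small cost. We do it with a multiplier, which has to be holomorphic only near the set where $u>0$.

\begin{lemma}\label{lm:mult}
Let $m,s\in\R\setminus X$ be distinct, and let $X'=X\cup\{m,s\}$. Let $\chi$ be a Lipschitz function on $\C$, holomorphic in a neighborhood of $\overline{\Omega}_{X'}$, with $|\chi|\le1$, $|\bar\partial\chi|\le\delta$ and $\chi(m)=0$. Then
\[
r_X(m,s)^2\le2(1-|\chi(s)|)+2\delta .
\]
\end{lemma}
\begin{proof}
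We use H\"ormander's theorem in one variable \cite{Ho,Be}: if $\varphi\in C^2(\C)$ and $\Delta\varphi>0$, then the equation $\bar\partial v=g$ has a solution with
\[
\int|v|^2e^{-\varphi}dA\le4\int\frac{|g|^2}{\Delta\varphi}e^{-\varphi}dA,
\]
provided the right side is finite.

Let $F$ attain the maximum in \eqref{eq:extremal} for $x=s$, and put
\[
g=\frac{F\,\bar\partial\chi}{\omega_{X'}},\qquad\varphi=|z|^2-u_{X'}-\ln|\omega_{X'}|^2 .
\]
The function $\varphi$ is continuous, and $\Delta\varphi=4\cdot\mathbf 1_{\C\setminus\Omega_{X'}}$. Let $\varphi_\epsilon$ be the radial mollification of $\varphi$ at scale $\epsilon$, plus $\epsilon|z|^2$. Then $\varphi_\epsilon\ge\varphi$ and $\Delta\varphi_\epsilon>0$ everywhere. For small $\epsilon$ we have $\Delta\varphi_\epsilon\ge4$ on the support of $g$, which is at a positive distance from $\Omega_{X'}$. Apply the theorem with $\varphi_\epsilon$ and take a weak limit in $L^2_{\rm loc}$ as $\epsilon\to0$. We get a solution of $\bar\partial v=g$ with
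\[
\int|\omega_{X'}v|^2e^{-|z|^2}dA\le\int|v|^2e^{-\varphi}dA\le\int|g|^2e^{-\varphi}dA\le\pi\delta^2 .
\]
Here the first inequality uses $u_{X'}\ge0$, and the last one uses $u_{X'}=0$ on the support of $g$.

The function $F_1=\chi F-\omega_{X'}v$ is entire, and $\|F_1\|\le1+\delta$. Since $v$ is holomorphic near $X'$, we have $F_1=\chi F$ on $X'$. Thus $F_1$ vanishes on $X\cup\{m\}$, and by \eqref{eq:extremal} and \eqref{eq:ratio}
\[
\sqrt{1-r_X(m,s)^2}\ge\frac{|\chi(s)|}{1+\delta}\ge|\chi(s)|-\delta .
\]
It remains to use $\sqrt{1-r^2}\le1-r^2/2$.
\end{proof}

We can now prove (a). By continuity, we may assume that $m<s$ and $m,s\notin X$. By Lemma \ref{lm:u}(d), $\overline{\Omega}_{X\cup\{m,s\}}$ lies in the half-plane $\re z\le b+3$. Put $\beta=b+4$ and
\[
\chi(z)=\frac{z-m}{2\beta-m-z}\quad\text{for }\re z\le\beta,\qquad
\chi(z)=\chi(2\beta-\bar z)\quad\text{for }\re z>\beta .
\]
Lemma \ref{lm:mult} applies with $\delta=2/(\beta-m)$, and $1-\chi(s)\le2(\beta-s)/(\beta-m)$. So $r_X(m,s)^2\le4(b+5-s)/(b+4-m)$, which implies (a).

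For (b) we need to know that $\Omega_X$ has a narrow neck near $s$. The next lemma applies to any finite $X\subset\R$. Related geometric information is given by the inner ball theorem of Gustafsson and Sakai \cite{GS2}, which we do not use.

\begin{lemma}\label{lm:neck}
There are absolute constants $\gamma\in(0,1/8]$ and $\ell_0$ such that if $\ell\ge\ell_0$, $u_X(0)\le\ell$ and $u_X(\ell)\le\ell$, then
\[
u_X(x+iy)=0\qquad\text{for }\sqrt\ell\le x\le5\sqrt\ell,\quad|y|\ge\ell^{1-\gamma}.
\]
\end{lemma}
\begin{proof}
By symmetry, it is enough to work in the upper half-plane. There $u\ge0$, $0\le\Delta u\le4$ and $u_y\le0$. Consider the functions
\begin{equation}\label{eq:rescale}
z\mapsto\rho^{-2}u(p+ih+\rho z),\qquad p\in\{0,\ell\},\quad h\ge0,\quad\rho\ge\sqrt\ell .
\end{equation}
They are nonnegative, have Laplacian between $0$ and $4$ in the upper half-plane, and are at most $1$ at $z=i$. By the Harnack inequality and interior estimates for the Poisson equation \cite{GT}, their $C^{1,1/2}$ norms on the rectangle $Q=[0,2]\times[1/2,2]$ are bounded by an absolute constant.

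Define
\[
\Phi=u_x-iu_y-4x .
\]
This function is continuous in the upper half-plane and satisfies $\im\Phi\ge0$. It is holomorphic in the upper half of $\Omega_X$, because $u-2x^2$ is harmonic there. Let $g(\rho)=\Phi(\rho+i\rho)$.

\emph{Step 1: a lower bound for $g$.} We claim that, with an absolute constant $A$ and for large $\ell$,
\begin{equation}\label{eq:glower}
|g(D)|\ge D\,(D/\ell)^A,\qquad\sqrt\ell\le D\le\ell .
\end{equation}
Suppose that $\rho\ge\sqrt\ell$ and $|g(\rho)|\le\rho$. Then $|\nabla u(\rho+i\rho)|\ge3\rho$. By the bound for \eqref{eq:rescale}, $\nabla u$ does not vanish in the disc of radius $c_0\rho$ about $\rho+i\rho$, with an absolute $c_0\in(0,1/2)$. This disc therefore lies in $\Omega_X$. As $\im\Phi\ge0$, the Schwarz lemma gives $|\Phi'|\le2\im\Phi/(c_0\rho)$ at its center. So
\begin{equation}\label{eq:ode}
|g'(\rho)|\le A|g(\rho)|/\rho,\qquad A=2\sqrt2/c_0 .
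\end{equation}
On the other hand, the bound for \eqref{eq:rescale} with $p=\ell$ and $\rho=\sqrt\ell$ gives $|\nabla u(\ell+i\ell)|\le C\sqrt\ell$. Hence $|g(\ell)|>\ell$ for large $\ell$.

If $|g(D)|\ge D$, then \eqref{eq:glower} holds. Otherwise, let $\rho_1\in(D,\ell)$ be the first point at which $|g(\rho_1)|=\rho_1$. Integrating \eqref{eq:ode} over $[D,\rho_1]$ gives $\rho_1\le|g(D)|(\rho_1/D)^A$, and \eqref{eq:glower} follows again.

\emph{Step 2: a zero of $u$.} Let $\theta>0$ be the harmonic measure of the left side of $Q$ at the point $1+i$. Choose $\gamma\in(0,1/8]$ with $2\gamma A<\theta/4$, and put
\[
D=\ell^{1-2\gamma},\qquad w=5\sqrt\ell,\qquad Q'=[w,2D]\times[D/2,2D].
\]
For large $\ell$ we have $w\le D/2$. The bound for \eqref{eq:rescale} with $p=0$ and $\rho=D$ gives $|\Phi|\le CD$ on $Q'$. With $\rho=w$ and varying $h$, it gives $|\Phi|\le Cw$ on the left side of $Q'$. The harmonic measure of that side at $D+iD$ is at least $\theta$. If $Q'$ were contained in $\Omega_X$, the two-constants theorem would give
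\[
|g(D)|\le CD\,(w/D)^\theta\le CD\,\ell^{-\theta/4}.
\]
For large $\ell$ this contradicts the bound $|g(D)|\ge D\ell^{-2\gamma A}$ from \eqref{eq:glower}. So $u$ vanishes at a point of $Q'$. By monotonicity in $y$, there is an $x_0\in[w,2D]$ such that $u(x_0+iy)=0$ for all $y\ge2D$.

\emph{Step 3: a half-strip of zeros.} We use Caffarelli's comparison with a paraboloid \cite{Ca}. Let $\Pi=(0,x_0)\times(2D,\infty)$. We have $u\le\ell$ on the left side of $\Pi$, $u=0$ on the right side, and $u\le C_1D^2$ on the bottom, with an absolute $C_1>0$. Take $z_1\in\Pi$ with $\re z_1\ge\sqrt\ell$ and $\im z_1\ge(2+\sqrt{C_1})D$. The function $u(z)-|z-z_1|^2$ is harmonic in the bounded open set $\Pi\cap\Omega_X$ and nonpositive on its boundary. If $z_1$ belonged to $\Omega_X$, this function would be positive at $z_1$, which is impossible. So $u(z_1)=0$. Since $(2+\sqrt{C_1})D\le\ell^{1-\gamma}$ for large $\ell$, and $u$ is continuous, the lemma follows.
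\end{proof}

To prove (b), translate so that $s=0$, and write $t=\ell$. By taking $C_0$ large we make $\ell$ as large as needed. Choose $p_1\in[1,2]$ and $p_2\in[\ell/3,\ell/2]$ outside $X$, and let $X'=X\cup\{p_1,p_2\}$. By Lemma \ref{lm:u}(d), for $x=0$ and $x=\ell$,
\[
u_{X'}(x)\le u_X(x)+8+4\ln(2b+2)\le\ell
\]
if $C_0$ is large. So Lemma \ref{lm:neck} applies to $X'$.

Put $H=2\ell^{1-\gamma}$ and $\Sigma=\{3\sqrt\ell+iy:|y|\ge H\}$. By that lemma, the closed $\sqrt\ell$-neighborhood of $\Sigma$ is disjoint from $\overline\Omega_{X'}$. With the principal branch of the root, the function
\[
\psi(z)=z-3\sqrt\ell+\sqrt{(z-3\sqrt\ell)^2+H^2}
\]
maps $\C\setminus\Sigma$ conformally onto the right half-plane. Indeed, $\psi=He^\zeta$ for $z=3\sqrt\ell+H\sinh\zeta$, $|\im\zeta|<\pi/2$. We have $0<\psi(p_1)\le H$ and $\psi(p_2)\ge\ell/2$. Therefore
\[
\chi_0=\frac{\psi(p_2)-\psi}{\psi(p_2)+\psi}
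\]
satisfies $|\chi_0|\le1$, $\chi_0(p_2)=0$ and $\chi_0(p_1)\ge1-8\ell^{-\gamma}$.

Let $\chi$ be the convolution of $\chi_0$ with a standard radial mollifier supported in the disc of radius $\sqrt\ell$. Then $|\chi|\le1$ and $|\nabla\chi|\le C/\sqrt\ell$. By the mean value property, $\chi=\chi_0$ in a neighborhood of $\overline\Omega_{X'}$, which contains $p_1$ and $p_2$. Lemmas \ref{lm:tp}(c) and \ref{lm:mult} now give
\[
r_X(0,\ell/2)^2\le r_X(p_1,p_2)^2\le16\ell^{-\gamma}+C\ell^{-1/2}\le\ell^{-\gamma/2}
\]
for large $\ell$. This is (b) with $\nu=\gamma/4$.
\end{proof}

\section{A uniform moment bound for the error kernel}\label{sec:moment}

In this section we combine Theorem \ref{thm:corr} with Lemma \ref{lm:tp} to obtain an estimate with no condition on the nodes.

\begin{theor}\label{thm:moment}
There is an absolute constant $C$ such that for every finite $X\subset\R$ and every $x\in\R$
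\begin{equation}\label{eq:moment}
\int_\R(1+|t-x|)\,|K_X(x,t)|\,dt\le C .
\end{equation}
If $a<b$, $x\in[a,b]$, and $X$ has $N\ge1$ points in $[a,b]$, then also
\begin{equation}\label{eq:momentN}
\int_\R(1+|t-x|)\,|K_X(x,t)|\,dt\le c\,\Big(\frac{3(b-a)^2}N\Big)^{N/2},
\end{equation}
where $c$ depends only on $b-a$.
\end{theor}
\begin{proof}
We may assume that $x=0\notin X$. Since
\begin{equation}\label{eq:zeroth}
\int_\R|K_X(0,t)|\,dt\le2\sigma_X(0)+\int_\R|t|\,|K_X(0,t)|\,dt,
\end{equation}
and the two half-lines are treated in the same way, the main task is to estimate the integral of
\[
W(t)=t\,|K_X(0,t)|,\qquad t>0 .
\]

We begin with a bound at a single point $T>0$. Suppose that $A,B\ge5$, and that $u$ vanishes outside the strip $5-A<\re z<T+B-5$. Theorem \ref{thm:corr}(a) and its mirror image give
\begin{equation}\label{eq:two}
r(p,q)^2\le5\,\frac{p+A}{q+A},\qquad r(T-q,T-p)^2\le5\,\frac{p+B}{q+B},\qquad0\le p\le q\le T .
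\end{equation}
Using $r(0,T)\le r(0,T/2)\,r(T/2,T)$ and Lemma \ref{lm:u}(a), we get
\begin{equation}\label{eq:point}
W(T)\le10\sqrt{AB}\;e^{-(u(0)+u(T))/2}.
\end{equation}
If $X\subset(0,T)$, then by Lemma \ref{lm:u}(c) we may take $A=5+\sqrt{u(0)}$ and $B=5+\sqrt{u(T)}$. In this case
\begin{equation}\label{eq:point2}
W(T)\le Ce^{-(u(0)+u(T))/4}.
\end{equation}
For general $X$, either $T\in X$ and $W(T)=0$, or we can discard the nodes outside $(0,T)$ by Lemma \ref{lm:tp}(b). Thus $W\le C$ everywhere. The essential point is that the level sets of $W$ are short.

\begin{lemma}\label{lm:level}
For every $\eta>0$, the set $E=\{t>0:W(t)\ge\eta\}$ has measure at most $C\lambda^2$, where $\lambda=\ln(3+1/\eta)$.
\end{lemma}
\begin{proof}
The function $W$ is continuous and tends to zero at $0$ and at $\infty$, so $E$ is compact. Assume that it is nonempty, and let $T=\max E$; then $T\notin X$. Discard all the nodes outside $(0,T)$, keeping the set $E$ as it is. By Lemma \ref{lm:tp}(b), we still have $W\ge\eta$ on $E$. From now on $u$, $\sigma$ and $r$ refer to the reduced set of nodes.

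By \eqref{eq:point2} and the definition of $r$,
\begin{equation}\label{eq:ends}
u(0),\,u(T)\le C\lambda,\qquad\eta\le T\,r(0,T).
\end{equation}
Hence we may take $A=B=L$ in \eqref{eq:two}, where $5\le L\le C\lambda$.

Let $t\in E$ and $d(t)=\min(t,T-t)$. If $t\le T/2$, then $\eta\le d(t)\sigma(t)$. If $t>T/2$, we use the first inequality in \eqref{eq:two} on $[0,t/2]$ and the second one on $[t/2,t]$:
\[
\eta\le t\,\sigma(t)\,r(0,t/2)\,r(t/2,t)\le10\,(d(t)+L)\,\sigma(t).
\]
In both cases Lemma \ref{lm:u}(a) gives
\begin{equation}\label{eq:uE}
u(t)\le C\lambda+2\ln(1+d(t)),\qquad t\in E .
\end{equation}
The rest of the proof uses only the strip containing $\Omega_X$ and the bounds \eqref{eq:two}, \eqref{eq:ends}, \eqref{eq:uE}. These are symmetric under $t\mapsto T-t$, so it suffices to estimate the measure of $E'=E\cap[T/2,T]$.

For $0\le p\le q\le T/2$, split $[0,T]$ at the points $T/2$, $T-q$ and $T-p$. By Lemma \ref{lm:tp}(c) and \eqref{eq:two},
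\[
r(0,T)\le\Big(\frac{5L}{T/2}\Big)^{1/2}\Big(\frac{5(q+L)}{T/2}\Big)^{1/2}r(T-q,T-p)\Big(\frac{5L}{p+L}\Big)^{1/2}.
\]
When we combine this with \eqref{eq:ends}, the factor $T$ cancels:
\begin{equation}\label{eq:key}
\eta\le C\lambda\Big(\frac{q+L}{p+L}\Big)^{1/2}r(T-q,T-p).
\end{equation}
We will use this inequality twice.

First, let $t\in E'$ and $d=T-t$. By \eqref{eq:ends} and \eqref{eq:uE},
\[
u(t)+u(T)+\ln(d+L+3)\le C\lambda+3\ln(1+d).
\]
So there is an absolute constant $C_2$ such that for $d\ge C_2\lambda$ Theorem \ref{thm:corr}(b) applies to the points $t<T$, with $b=T+L$. It gives $r(T-d,T-d/2)\le d^{-\nu}$. Then \eqref{eq:key} with $q=d$ and $p=d/2$ gives $d^\nu\le C\lambda/\eta$. Whether or not $d\ge C_2\lambda$, we conclude, using \eqref{eq:uE} again, that
\begin{equation}\label{eq:boot}
\ln(1+T-t)\le C\lambda,\qquad u(t)\le C\lambda,\qquad t\in E' .
\end{equation}

Second, by \eqref{eq:boot} there is an absolute constant $C_3$ such that Theorem \ref{thm:corr}(b), with the same $b$, applies to any $s,t\in E'$ with $t-s\ge C_3\lambda$, and gives
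\[
r(s,t)\le r\big(s,(s+t)/2\big)\le1/2 .
\]
Let $t_1<\ldots<t_k$ be a maximal subset of $E'$ with gaps at least $C_3\lambda$. Then $r(t_1,t_k)\le2^{1-k}$ by Lemma \ref{lm:tp}(c). Taking $q=T-t_1$ and $p=T-t_k$ in \eqref{eq:key} and using \eqref{eq:boot}, we get $\eta\le e^{C\lambda}2^{-k}$. So $k\le C\lambda$. By maximality, $E'$ is covered by $k$ intervals of length $2C_3\lambda$.
\end{proof}

If $W\le\epsilon$ everywhere, Lemma \ref{lm:level} gives
\begin{equation}\label{eq:cake}
\int_0^\infty W(t)\,dt\le C\int_0^\epsilon\ln^2(3+1/\eta)\,d\eta\le C\epsilon\ln^2(3+1/\epsilon).
\end{equation}
Since we can take $\epsilon$ to be an absolute constant, \eqref{eq:moment} follows.

To prove \eqref{eq:momentN}, let $0\in[a,b]$ and put
\[
U=N\ln\frac N{e(b-a)^2}.
\]
Below, $c$ denotes constants depending only on $b-a$. We may assume that $U\ge2$, since the finitely many other values of $N$ are covered by \eqref{eq:moment}. By Lemma \ref{lm:u}(a),(e), $\sigma_X(0)\le e^{-U/2}$. In particular, $W(T)\le(b-a)e^{-U/2}$ for $0<T\le b$.

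For $T>b$, $T\notin X$, discard the nodes outside $[a,T)$. This does not decrease $W(T)$. It also keeps the $N$ nodes in $[a,b]$, so $u(0)\ge U$ for the reduced set. Reflection in the line $\re z=a-1$ gives $u(2a-2)\le u(0)$ by Lemma \ref{lm:u}(b). By Lemma \ref{lm:u}(c), we may therefore use \eqref{eq:point} with
\[
A=2(b-a)+7+\sqrt{u(0)},\qquad B=5+\sqrt{u(T)} .
\]
We obtain $W(T)\le c\,u(0)e^{-u(0)/2}\le c\,Ue^{-U/2}$.

Now \eqref{eq:cake} and \eqref{eq:zeroth} bound the integral in \eqref{eq:momentN} by
\[
c\,U^3e^{-U/2}=c\,U^3\Big(\frac{e(b-a)^2}N\Big)^{N/2}.
\]
Since $U^3\le c\,(3/e)^{N/2}$, this proves \eqref{eq:momentN}.
\end{proof}

\section{Convergence for entire functions of at most linear growth}\label{sec:conv}

We now apply Theorem \ref{thm:moment} by writing the interpolated function as a superposition of Gaussians.

\begin{theor}\label{thm:conv}
Let $f$ be an entire function such that
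\[
|f(x+iy)|\le M(1+|x|)^\alpha e^{\kappa y^2},\qquad x,y\in\R,
\]
with $0\le\alpha\le1$ and $0\le\kappa<1/2$. Then for every finite $X\subset\R$
\begin{equation}\label{eq:global}
|f(x)-I_Xf(x)|\le\frac{CM}{\sqrt{1-2\kappa}}\,(1+|x|)^\alpha,\qquad x\in\R,
\end{equation}
with an absolute constant $C$. If $a<b$ and $X$ has $N\ge1$ points in $[a,b]$, then
\begin{equation}\label{eq:local}
\max_{x\in[a,b]}|f(x)-I_Xf(x)|\le\frac{c(a,b)\,M}{\sqrt{1-2\kappa}}\Big(\frac{3(b-a)^2}N\Big)^{N/2}.
\end{equation}
\end{theor}
\begin{proof}
We use the classical inversion formula for the Weierstrass transform. Let
\begin{equation}\label{eq:phi}
\phi(t)=\frac1{2\pi}\int_\R f(t+iy)e^{-y^2/2}dy,\qquad\text{so that}\quad|\phi(t)|\le\frac{M(1+|t|)^\alpha}{\sqrt{2\pi(1-2\kappa)}}.
\end{equation}
By the mean value property on circles,
\[
\int_\R G(x-t)\phi(t)\,dt=\frac1{2\pi}\int_\C f(x+z)e^{-|z|^2/2}dA(z)=f(x),
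\]
and the integrals converge absolutely. Since $I_Xf(x)$ is a finite linear combination of values of $f$, we can interpolate under the integral sign:
\begin{equation}\label{eq:error}
f(x)-I_Xf(x)=\int_\R K_X(x,t)\phi(t)\,dt .
\end{equation}
As $(1+|t|)^\alpha\le(1+|x|)^\alpha(1+|t-x|)$, both claims follow from Theorem \ref{thm:moment}.
\end{proof}

For functions of exponential type, Theorems \ref{thm:div} and \ref{thm:conv} together give a criterion. Recall that if an entire function $g$ of exponential type at most $\tau$ is bounded on $\R$, then
\begin{equation}\label{eq:pl}
|g(x+iy)|\le e^{\tau|y|}\sup_\R|g|;
\end{equation}
see \cite[Chapter 6]{Bo}.

\begin{corol}\label{cor:iff}
For an entire function $f$ of exponential type, the following are equivalent:
\begin{itemize}
\item[(i)] $f(x)=O(|x|)$ as $x\to\pm\infty$.
\item[(ii)] $I_nf\to f$ locally uniformly on $\R$ for every sequence of distinct real nodes with a finite limit point.
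\item[(iii)] For every sequence of distinct nodes dense in $\R$, the sequence $I_nf(x)$ is bounded for at least one real $x$ that is not a node.
\end{itemize}
\end{corol}
\begin{proof}
Assume (i). Applying \eqref{eq:pl} to $(f(z)-f(0))/z$, we see that $f$ satisfies the hypothesis of Theorem \ref{thm:conv} with $\alpha=1$ and $\kappa=1/4$. Any compact subset of $\R$ lies in a segment $[a,b]$ that has a limit point of the nodes in its interior. For this segment $N\to\infty$ in \eqref{eq:local}, which gives (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem \ref{thm:div}.
\end{proof}

\begin{corol}\label{cor:sup}
If $f$ is entire of exponential type at most $\tau$ and bounded on $\R$, then for every finite $X\subset\R$
\[
\sup_\R|I_Xf|\le Ce^{\tau^2/2}\sup_\R|f|,
\]
with an absolute constant $C$.
\end{corol}
\begin{proof}
By \eqref{eq:pl}, the function $\phi$ in \eqref{eq:phi} satisfies $|\phi|\le e^{\tau^2/2}\sup_\R|f|$. Now use \eqref{eq:error} and \eqref{eq:moment}.
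\end{proof}

We close with some comments on these results. The threshold has a simple expression in terms of the interpolation weights, defined by $I_Xf(x)=\sum_{p\in X}\lambda_p(x)f(p)$. Of the three sums
\[
\sum_{p\in X}\lambda_p(x),\qquad\sum_{p\in X}\lambda_p(x)(p-x),\qquad\sum_{p\in X}\lambda_p(x)(p-x)^2,
\]
the first two are bounded by an absolute constant over all $X$ and $x$, by \eqref{eq:global} and translation invariance. The third is unbounded, by Lemma \ref{lm:cluster}. By rescaling, the bound on the first sum is also independent of the width of the Gaussian.

Our upper bounds concern exact values of entire functions. They say nothing about sensitivity to errors in the data, which is arbitrarily large when nodes are close to each other.

Finally, the divergence theorem holds for all functions of superlinear growth, whereas the convergence theorem also restricts growth in the imaginary direction. We do not claim that the restriction $\kappa<1/2$ is optimal.

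\begin{thebibliography}{99}

\bibitem{AC} Y. Ameur and J. Cronvall. Szeg\H{o} type asymptotics for the reproducing kernel in spaces of full-plane weighted polynomials. \emph{Comm. Math. Phys.} 398, 2023. arXiv:2107.11148.

\bibitem{AHM} Y. Ameur, H. Hedenmalm, and N. Makarov. Berezin transform in polynomial Bergman spaces. \emph{Comm. Pure Appl. Math.} 63:1533--1584, 2010.

\bibitem{Be} B. Berndtsson. An introduction to things $\bar\partial$. In \emph{Analytic and Algebraic Geometry}, IAS/Park City Math. Ser. 17. AMS, 2010.

\bibitem{Bo} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{Ca} L. A. Caffarelli. The obstacle problem revisited. \emph{J. Fourier Anal. Appl.} 4:383--402, 1998.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. 2nd edition, Springer, 1983.

\bibitem{GS} B. Gustafsson and M. Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. \emph{Nonlinear Anal.} 22:1221--1245, 1994.

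\bibitem{GS2} B. Gustafsson and M. Sakai. Sharp estimates of the curvature of some free boundaries in two dimensions. \emph{Ann. Acad. Sci. Fenn. Math.} 28:123--142, 2003.

\bibitem{HC} Harish-Chandra. Differential operators on a semisimple Lie algebra. \emph{Amer. J. Math.} 79:87--120, 1957.

\bibitem{Ho} L. H\"ormander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. \emph{Acta Math.} 113:89--152, 1965.

\bibitem{IZ} C. Itzykson and J.-B. Zuber. The planar approximation. II. \emph{J. Math. Phys.} 21:411--421, 1980.

\bibitem{Ka} S. Karlin. \emph{Total Positivity}, Vol. I. Stanford University Press, 1968.

\bibitem{KO} T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

\bibitem{KS} T. Karvonen and Y. Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. \emph{IMA J. Numer. Anal.} 46, 2026. arXiv:2209.12473.

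\bibitem{MN} W. R. Madych and S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. \emph{J. Approx. Theory} 70:94--114, 1992.

\bibitem{RS} S. D. Riemenschneider and N. Sivakumar. Gaussian radial-basis functions: cardinal interpolation of $\ell^p$ and power-growth data. \emph{Adv. Comput. Math.} 11:229--251, 1999.

\bibitem{Sa} M. Sakai. \emph{Quadrature Domains}. Lecture Notes in Math. 934. Springer, 1982.

\bibitem{SS} Th. Schlumprecht and N. Sivakumar. On the sampling and recovery of bandlimited functions via scattered translates of the Gaussian. \emph{J. Approx. Theory} 159, 2009. arXiv:0803.4344.

\bibitem{Sh} A. Yu. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. \emph{Acta Math.} 187:59--137, 2001.

\bibitem{Yei} D. Yarotsky. Examples of inconsistency in optimization by expected improvement. \emph{J. Global Optim.} 56, 2013. arXiv:1109.1320.

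\bibitem{Y} D. Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. \emph{J. Approx. Theory} 166, 2013. arXiv:1205.5961.

\end{thebibliography}

\end{document}
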